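\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,pifont}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mask}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{FedRA as Inexact Gradient Descent: A Short Convergence Proof\\
for Federated Tuning with Heterogeneous Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When clients cannot hold an entire foundation model, federated tuning can assign each of them a subset of its layers. Su, Li and Xue give a convergence theorem for such an algorithm, FedRA, in terms of the number of clients that train each layer. However, analyses of this kind usually need separate estimates for client drift, gradient deviation and sampling noise. We prove the FedRA theorem, with its stated constants, from one self-bounding inequality and with no auxiliary lemmas. Specifically, we compare each client's trajectory with a straight line, which turns a whole round into one inexact gradient step. The same argument gives a guarantee at every coverage level, whereas the original learning-rate interval is empty unless each trained layer reaches more than two thirds of the clients. Two examples show that the mask condition must be read with a squared norm, and that the client count must be adjusted when the aggregation weights are unequal.
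\end{abstract}

\section{Introduction}

In federated learning (FL)~\cite{mcmahan}, clients take several stochastic gradient steps on private data and a server averages the results. Large pre-trained models strain this scheme, since many clients can store only part of the model. FedRA~\cite{fedra} sends each client a random subset of the layers and averages each layer over the clients that received it. Its convergence theorem~\cite[Theorem~1]{fedra} bounds the average squared gradient on the trained layers in terms of the minimum coverage $\Gamma^*$.

A common route to such a bound is the one taken by Zhou et al.~\cite{zhou}. One lemma bounds the drift of the local models, a second converts drift into a deviation of the aggregated gradients, and a third bounds the aggregated noise. These are then used to estimate, separately, the linear and the quadratic term of the smoothness inequality.

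However, the FedRA theorem does not need this separation. Throughout its learning-rate interval, it charges the averaged noise $\sigma^2/J$ at the same order as the heterogeneity $\delta^2$. Noise, heterogeneity, masking and drift can therefore share one error vector, and the descent step can be taken on each sample path. Moreover, if the error is measured from the straight line that a client would follow with the exact global gradient, then one quantity is both the error of the update and the source of the drift. It bounds itself through the triangle inequality. We square only after solving this inequality, which keeps the constants below the stated ones.

The paper makes three contributions:
\begin{itemize}[noitemsep,leftmargin=*]
\item We prove the FedRA theorem in three short steps. The proof has no recursion to unroll, no cross term between noise and drift, and no bounded-gradient assumption.
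\item We remove the lower bound on the learning rate, and so obtain a guarantee for every value of $\Gamma^*$.
\item We make the conventions behind the theorem explicit, and show by example that those on the mask condition and the aggregation weights cannot be dropped.
\end{itemize}

\section{Related Work}

\textbf{Federated Learning.}
Drift lemmas for local SGD appear in the analyses of Karimireddy et al.~\cite{scaffold} and Reddi et al.~\cite{reddi}, where they are proved by unrolling a recursion for squared distances. The latter work also treats the update of a whole round as a pseudo-gradient, a viewpoint we adopt. In place of the recursion we take a maximum over the trajectory and absorb it into the left-hand side. This device is familiar from short-time estimates for ordinary differential equations.

\textbf{Inexact Gradient Methods.}
Descent with an erroneous gradient is classical. Our third step is the noiseless case of the descent lemma for biased gradients in Ajalloeian and Stich~\cite{ajalloeian}, restricted to the trained layers. We include its one-line derivation. Their framework assumes a bound on the error, while the main task here is to establish one.

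\textbf{FL for Heterogeneous Clients.}
The closest works are FedRA~\cite{fedra}, the analysis of Wang et al.~\cite{wang} from which it takes its assumptions, and Zhou et al.~\cite{zhou}. The minimum coverage index and the factor $N/\Gamma^*$ in our second step come from this line of work. The analysis in~\cite{zhou} assumes bounded stochastic gradients, and its separate treatment of noise yields a noise term that decreases with the learning rate. Neither feature is part of the FedRA theorem. More recent analyses again estimate drift, variance and heterogeneity as separate terms~\cite{restoration}, or assume strong convexity~\cite{fedplt}. The only earlier proof of the FedRA theorem that we know of is the one that~\cite{fedra} defers to its supplement. That supplement was not available to us, so our comparison of proof structure is with the related analyses above. We use no result from any of these papers.

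\section{The Proposed Proof}

\subsection{Problem Setting}
There are $N$ clients with differentiable objectives $F_n$, and the global loss is $F=\frac1N\sum_nF_n\ge0$. The trainable vector $\br$ consists of $L$ blocks $\br^l$, one for each layer, and $\nabla F^l$ is block $l$ of the gradient. A shared classification head can be counted as a block held by every client. The initial point satisfies $\E\|\br_1\|^2<\infty$. The residual connection assumption of~\cite{fedra} says that omitting a layer is the same as setting its block to zero, so a local model is a masked copy of the global one.

\subsection{The Overall Framework}
In this notation, round $t$ of FedRA runs as follows.

\ding{202} The server gives client $n$ a binary mask $\mask_{t,n}$ that is constant on each block. Let $\Gamma_t^l$ be the number of clients holding layer $l$, let $S^t=\{l:\Gamma_t^l>0\}$, and let $\Gamma^*=\min_t\min_{l\in S^t}\Gamma_t^l$. The masks may be fixed or random. In the random case the minimum is also taken over the possible allocations, so that $\Gamma^*$ is a constant.

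\ding{203} Client $n$ starts from $\br_{t,n,0}=\br_t\odot\mask_{t,n}$ and takes $J$ steps
\begin{equation}\label{eq:local}
\br_{t,n,j+1}=\br_{t,n,j}-\eta\,\mask_{t,n}\odot\bigl(\nabla F_n(\br_{t,n,j})+\bxi_{t,n,j}\bigr).
\end{equation}
The stochastic gradients are unbiased: the noise $\bxi_{t,n,j}$ has mean zero given $\br_t$, the masks of round $t$, and the client's earlier steps in that round.

\ding{204} The server leaves the layers outside $S^t$ unchanged. For $l\in S^t$ it sets
\begin{equation}\label{eq:server}
\br_{t+1}^l=\sum_nw_{t,n}^l\,\br_{t,n,J}^l,
\end{equation}
where $w_{t,n}^l=1/\Gamma_t^l$ if client $n$ holds layer $l$, and $w_{t,n}^l=0$ otherwise. Weighting by unequal dataset sizes is covered in Section~\ref{sec:conventions}.

\subsection{Convergence}
We assume the following for all $t,n,j$ and all $\br,\br'$, with $h>0$:
\begin{align}
&\text{Lipschitz continuity:}&&\|\nabla F_n(\br)-\nabla F_n(\br')\|\le h\|\br-\br'\|,\label{a:lip}\\
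&\text{Bounded variance:}&&\E\|\bxi_{t,n,j}\|^2\le\sigma^2,\label{a:var}\\
&\text{Bounded heterogeneity:}&&\E\|\nabla F_n(\br_t)-\nabla F(\br_t)\|^2\le\delta^2,\label{a:het}\\
&\text{Mask condition:}&&\|\br_t-\br_t\odot\mask_{t,n}\|^2\le\alpha\|\br_t\|^2.\label{a:mask}
\end{align}
These are the assumptions of~\cite{fedra}, except that the left side of Eq.~\eqref{a:mask} is printed there without the square. The squared form is the standard one~\cite[Assumption~2]{zhou}, and Section~\ref{sec:conventions} shows that the theorem is false without it. Unbiasedness and $F\ge0$ are implicit in~\cite{fedra}.

\begin{theorem}[Su, Li and Xue~\cite{fedra}]\label{thm:main}
Suppose that Eqs.~\eqref{a:lip}--\eqref{a:mask} hold and that
$\frac{3N}{16J^2h\Gamma^*}+\frac{N}{6Jh\Gamma^*}\le\eta\le\frac1{4Jh}$. Put
$\Delta_1=\frac{J\eta}2-\frac{3N}{32Jh\Gamma^*}-\frac{N}{12h\Gamma^*}$. Then
\begin{equation}\label{eq:main}
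\begin{split}
\frac1T\sum_{t=1}^T\E\sum_{l\in S^t}\|\nabla F^l(\br_t)\|^2
\le{}&\frac{\E F(\br_1)}{T\Delta_1}
+\frac{hN\alpha}{T\Delta_1\Gamma^*}\sum_{t=1}^T\E\|\br_t\|^2\\
&+\frac{17N}{64Jh\Delta_1\Gamma^*}\,\sigma^2
+\Bigl(\frac13+\frac3{32J}\Bigr)\frac{N}{h\Delta_1\Gamma^*}\,\delta^2 .
\end{split}
\end{equation}
At the lower endpoint for $\eta$, where $\Delta_1=0$, the inequality is read with $\Delta_1$ cleared from the denominators.
\end{theorem}

\begin{proof}
Write $\gamma=J\eta$, $q=h\gamma\le\frac14$, $\rho=N/\Gamma^*$ and $\rms{\mathbf v}=(\E\|\mathbf v\|^2)^{1/2}$. By Eqs.~\eqref{a:lip} and~\eqref{a:var}, every iterate is square-integrable, so all expectations below are finite. Fix a round $t$, and let $\bg$ be $\nabla F(\br_t)$ with the blocks outside $S^t$ set to zero. Put
\[
G_t=\rms{\bg},\qquad
\mu_t=\max_n\rms{\br_t-\br_{t,n,0}},\qquad
A_t=\sqrt{\sigma^2/J+(\delta+h\mu_t)^2}.
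\]

\ding{202} \textbf{Each client nearly follows a straight line.}
Fix $n$ and abbreviate $\bu_j=\br_{t,n,j}$, $\mask=\mask_{t,n}$ and $\bxi_j=\bxi_{t,n,j}$. Define the errors $\be_{n,k}$ and their largest size $D$ by
\begin{equation}\label{eq:line}
\bu_k=\bu_0-k\eta\,\mask\odot\bg-\gamma\,\be_{n,k},\qquad D=\max_{0\le k\le J}\rms{\be_{n,k}}.
\end{equation}
Let $\bb=\nabla F_n(\bu_0)-\nabla F(\br_t)$, so that $\rms{\bb}\le\delta+h\mu_t$ by Eqs.~\eqref{a:lip} and~\eqref{a:het}. Since $\mask\odot\bg=\mask\odot\nabla F(\br_t)$, summing Eq.~\eqref{eq:local} gives
\[
J\be_{n,k}=\mask\odot\Bigl[k\bb+\sum_{j<k}\bxi_j\Bigr]
+\mask\odot\sum_{j<k}\bigl(\nabla F_n(\bu_j)-\nabla F_n(\bu_0)\bigr).
\]
By unbiasedness, $\bb,\bxi_0,\dots,\bxi_{J-1}$ are orthogonal in $L^2$. The square bracket therefore has $L^2$ norm at most $(k^2\rms{\bb}^2+k\sigma^2)^{1/2}\le JA_t$. By Eqs.~\eqref{a:lip} and~\eqref{eq:line}, the last sum has $L^2$ norm at most $\sum_{j<J}h(j\eta G_t+\gamma D)\le Jq(\frac12G_t+D)$. Masking does not increase norms, so
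\begin{equation}\label{eq:self}
D\le A_t+\tfrac12qG_t+qD.
\end{equation}
Using $q\le\frac14$ to absorb the last term, and then Cauchy--Schwarz, we get
\begin{equation}\label{eq:client}
\E\|\be_{n,J}\|^2\le D^2\le\bigl(\tfrac43A_t+\tfrac23qG_t\bigr)^2\le2A_t^2+4q^2G_t^2.
\end{equation}

\ding{203} \textbf{The round is one inexact gradient step.}
Substituting Eq.~\eqref{eq:line} with $k=J$ into Eq.~\eqref{eq:server} gives $\br_{t+1}=\br_t-\gamma(\bg+\be)$, where $\be^l=\sum_nw_{t,n}^l\be_{n,J}^l$ for $l\in S^t$ and $\be^l=0$ otherwise. By convexity and $w_{t,n}^l\le1/\Gamma^*$,
\begin{equation}\label{eq:agg}
\E\|\be\|^2\le\E\sum_{l\in S^t}\sum_nw_{t,n}^l\|\be_{n,J}^l\|^2
\le\frac1{\Gamma^*}\sum_n\E\|\be_{n,J}\|^2\le\rho\,(2A_t^2+4q^2G_t^2).
\end{equation}

\ding{204} \textbf{Descent.}
The vector $\bg+\be$ vanishes outside $S^t$, the gradient of $F$ is $h$-Lipschitz, and $h\gamma\le1$. Hence, on every sample path,
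\[
F(\br_{t+1})-F(\br_t)\le-\gamma\langle\bg,\bg+\be\rangle+\tfrac\gamma2\|\bg+\be\|^2
=\tfrac\gamma2\bigl(\|\be\|^2-\|\bg\|^2\bigr).
\]
Take expectations, insert Eq.~\eqref{eq:agg}, sum over $t$ and use $F\ge0$:
\begin{equation}\label{eq:master}
\frac\gamma2\,(1-4\rho q^2)\sum_{t=1}^TG_t^2\le\E F(\br_1)+\gamma\rho\sum_{t=1}^TA_t^2.
\end{equation}
It remains to compare constants. Since $\gamma\le\frac1{4h}$, the coefficient on the left is at least $\frac\gamma2-\frac\rho{32h}\ge\Delta_1$. On the right, $(\delta+h\mu_t)^2\le\frac43\delta^2+4h^2\mu_t^2$, and $\mu_t^2\le\alpha\E\|\br_t\|^2$ by Eq.~\eqref{a:mask}. Thus
\[
\gamma\rho A_t^2\le h\rho\alpha\,\E\|\br_t\|^2+\frac{\rho\sigma^2}{4Jh}+\frac{\rho\delta^2}{3h}.
\]
As $\frac14\le\frac{17}{64}$ and $\frac13\le\frac13+\frac3{32J}$, Eq.~\eqref{eq:main} follows.
\end{proof}

The proof shows slightly more than the statement: 1) The constants $\frac{17}{64}$ and $\frac13+\frac3{32J}$ improve to $\frac14$ and $\frac13$, and $\Delta_1$ improves to $\frac{J\eta}2-\frac{N}{32h\Gamma^*}$. 2) The noise of different clients need not be independent. 3) Eq.~\eqref{eq:master} holds for every $0<\eta\le\frac1{4Jh}$.

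\section{More Results}
This section is not needed for the proof. It extends the range of the theorem and explains the conventions under which we stated it.

\subsection{Extreme heterogeneous scenarios}
The interval for $\eta$ in Theorem~\ref{thm:main} is nonempty only if $\frac{N}{6\Gamma^*}<\frac14$, that is, $\Gamma^*>2N/3$. This excludes the feature-skew experiments of~\cite{fedra}. There, six clients hold $12,10,8,6,4,3$ of the $12$ layers, so $\Gamma^*\le\lfloor43/12\rfloor=3$. Eq.~\eqref{eq:master} covers such allocations too.

\begin{corollary}
Suppose that Eqs.~\eqref{a:lip}--\eqref{a:mask} hold. For any $1\le\Gamma^*\le N$ and $0<\eta\le\frac1{4Jh}\sqrt{\Gamma^*/N}$, the left side of Eq.~\eqref{eq:main} is at most
\[
\frac{8\,\E F(\br_1)}{3J\eta T}
+\frac{8N}{3\Gamma^*}\Bigl(\frac{\sigma^2}J+\frac43\delta^2+\frac{4h^2\alpha}T\sum_{t=1}^T\E\|\br_t\|^2\Bigr).
\]
\end{corollary}
\begin{proof}
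Here $q\le\frac14$ and $4\rho q^2\le\frac14$, so the coefficient in Eq.~\eqref{eq:master} is at least $3\gamma/8$. Divide by $3\gamma T/8$ and use $A_t^2\le\sigma^2/J+\frac43\delta^2+4h^2\alpha\E\|\br_t\|^2$.
\end{proof}

\subsection{The role of the conventions}\label{sec:conventions}

\textbf{1) The square in the mask condition.}
Suppose that we assume only $\|\br_t-\br_t\odot\mask_{t,n}\|\le\alpha\|\br_t\|^2$, as printed in~\cite{fedra}. Then $\mu_t^2\le\alpha^2\E\|\br_t\|^4$, and our proof gives Eq.~\eqref{eq:main} with $\alpha^2\E\|\br_t\|^4$ in place of $\alpha\E\|\br_t\|^2$.

The unmodified bound fails under this reading. Take one client, two scalar layers and exact gradients, with
\[
F(x,y)=\tfrac12(x+y-K)^2,\qquad\br_1=(K,K),\qquad K>0.
\]
In each round the client receives one layer at random. Then $h=2$, $\sigma=\delta=0$ and $N=\Gamma^*=1$. Both $(K,0)$ and $(0,K)$ minimize $F$, so the client never moves and $\br_t=(K,K)$ for all $t$. The printed condition holds with $\alpha=1/(2K)$. The choice $J=3$, $\eta=1/24$ is admissible and gives $\Delta_1=1/192$. Eq.~\eqref{eq:main} would read $K^2\le96K^2/T+384K$, which is false for $K=T=1000$.

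\textbf{2) Unequal aggregation weights.}
The objective and the theorem in~\cite{fedra} treat all clients equally, while the algorithm is described with weights proportional to dataset sizes. Our proof uses only that Eq.~\eqref{eq:server} is a convex combination over the clients holding layer $l$, with $w_{t,n}^l\le1/\Gamma^*$. Theorem~\ref{thm:main} therefore holds for arbitrary dataset sizes if $\Gamma^*$ is the reciprocal of the largest weight. For equal sizes this is the original definition.

For unequal sizes, $\Gamma^*$ cannot in general remain a count of clients. Take $L\ge2$ scalar layers, $N=4L$, exact gradients, $\br_1=0$ and $F_n(\br)=\frac12\|\br-\bz_n\|^2$, with the following fixed allocation:
\begin{itemize}[noitemsep,leftmargin=*]
\item Client $n\le L$ holds only layer $n$ and has dataset size $3L+2$. Its vector $\bz_n$ has entry $-1$ in position $n$ and $1$ elsewhere.
\item The other $3L$ clients hold all layers and have dataset size $1$. Every entry of their vectors $\bz_n$ is $1+\frac2{3L}$.
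\end{itemize}
The mean of the $\bz_n$ is the all-ones vector $\mathbf 1$, so $\nabla F(\br)=\br-\mathbf 1$. We may take $h=1$, $\sigma=0$ and $\delta=2$, and we have $F(0)\le L$. Starting from zero, client $n$ returns $(1-(1-\eta)^J)\,\mask_{t,n}\odot\bz_n$. In every layer the weighted sum cancels, because $-(3L+2)+3L(1+\frac2{3L})=0$. Hence $\br_t=0$ for all $t$, and the mask term vanishes. Counting clients gives $\Gamma^*=3L+1$ and $N/\Gamma^*\le\frac43$, so $J=18$, $\eta=1/72$ is admissible with $\Delta_1\ge1/144$. Eq.~\eqref{eq:main} would imply $L\le144L/T+260$, which is false for $L=T=500$.

\section{Conclusions}
A round of FedRA is an inexact gradient step on the trained layers, and its error is controlled by the single inequality in Eq.~\eqref{eq:self}. Convexity and one descent step then give the convergence theorem with its stated constants. The same computation allows small learning rates and low coverage, and so applies to heterogeneous allocations outside the range of the original statement.

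\end{document}
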